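\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{Solution}{Solution}[section]
\newtheorem{Note}{Note}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\PRI}{\mathrm{PRI}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Attainable risk improvements in the estimation of Tsallis entropy for several exponential populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best affine equivariant estimate of the Tsallis entropy of $k$ exponential populations, with common scale $\sigma$ and unknown locations $\mu$, is known to be inadmissible. We determine where and by how much it can be improved, allowing all estimators. A positive multiple of a prescribed, locally regular improvement is attainable if and only if that improvement, divided by $\sigma^2$, is a Hardy weight in dimension $k+2$. An explicit dyadic test gives the best multiple, up to constants independent of the sample size $n$. In particular, a uniform improvement on a set of locations is possible exactly when the set is porous. Two limits are solved with sharp constants. As $n\to\infty$, the largest attainable relative improvement of a fixed compactly supported shape $g(\mu,\sigma)$ is asymptotic to $4g/(kGn\log n)$, where $G=\max_\mu\int g\,d\sigma/\sigma$. As $|\mu|/\sigma\to\infty$, the slowest possible decay of the improvement is an explicit multiple of $1/\log^2(|\mu|/\sigma)$. The characterization also holds for Shannon and R\'enyi entropy and for the normal variance.
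\end{abstract}

\section{Introduction}
Entropy measures the uncertainty carried by a probability distribution. For a density $p$ and an index $q\ne1$, Tsallis \cite{tsallis} proposed the quantity
\begin{equation}
S_q=\frac1{q-1}\Bigl(1-\int p^q(x)\,dx\Bigr),
\end{equation}
whose limit at $q=1$ is the Shannon entropy. In a location-scale family it is an affine function of a power of the scale. Its estimation is therefore a problem of scale estimation with the locations as nuisance parameters.

Stein \cite{stein} discovered that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible when the mean is unknown, and Brown \cite{brown68} extended this to general families. Arnold \cite{arnold}, Zidek \cite{zidek} and Brewster \cite{brewster} treated the exponential distribution. Brewster and Zidek \cite{bz}, Strawderman \cite{straw} and Kubokawa \cite{kubo} developed the standard methods for producing improved estimators. Patra et al.\ \cite{patra} obtained such estimators for the Shannon and R\'enyi entropy of several exponential populations. Recent sufficient conditions for dominance are due to Maruyama \cite{maru} for the normal variance and to Kourouklis \cite{kour} for scale mixtures. The size of the gain was examined by Rukhin \cite{rukhin87,rukhin92}, who found it to be a few percent for one normal sample and studied its asymptotic behaviour.

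For Tsallis entropy, Kumar et al.\ \cite{kdv} derived the BAEE for $k$ exponential populations, together with Stein-type and Brewster--Zidek improvements. They then simulated the percentage risk improvement (PRI) as a function of location and sample size. It fell towards zero as the sample grew, and they found no clear pattern in the location. Their study raises a question which sufficient conditions for dominance cannot answer: \emph{which functions of the parameters can be guaranteed as the PRI of some estimator?} We know of no earlier answer, for this model or for the normal variance.

This paper answers the question. Put $\theta=n\mu$, and let $g(\theta,\sigma)\ge0$ be constant, or constant up to a fixed factor, on the cells of the usual dyadic decomposition of the half-space. Let $\mathcal H(g)\le\infty$ be the least constant in the Hardy inequality
\begin{equation}\label{hardy}
\int_{\R^k\times\R^2}\frac{g(\theta,|y|)}{|y|^2}\,u(\theta,y)^2\,d\theta\,dy\le\mathcal H(g)\int_{\R^{k+2}}|\nabla u|^2,\qquad u\in C_c^\infty(\R^{k+2}).
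\end{equation}
Theorem \ref{main} states that
\begin{equation}
\sup\{\lambda\ge0:\text{ some estimator has }\PRI\ge\lambda g\text{ everywhere}\}\asymp\frac1{n\,\mathcal H(g)},
\end{equation}
with constants depending only on $k$ and $q$, and it evaluates $\mathcal H(g)$ by a test on dyadic cubes. The inadmissibility of the BAEE corresponds to the fact that nonzero Hardy weights exist when $k+2\ge3$. We deduce a description of all parameter sets on which a uniform improvement is possible. We also find the exact constants for large samples and for distant locations.

The link between inadmissibility and potential theory is due to Brown \cite{brown71}, and our upper bound adapts the Bayes risk argument of Brown and Hwang \cite{bh}. Testing conditions for Hardy inequalities come from Kerman and Sawyer \cite{ks} and, on trees, from Arcozzi et al.\ \cite{ars}. The idea of absorbing a quadratic term by iteration in the space of Hardy weights comes from Maz'ya and Verbitsky \cite{mv} and Hansson et al.\ \cite{hmv}. Their solutions cannot be used directly here. They involve all components of a gradient, whereas the risk of a scale estimator involves only a derivative in the scale statistic $t$, and the corresponding inequality $2t\,\partial_t\psi\ge\psi^2$ has no nonzero solution on $(0,\infty)$. The main new step is a family of corrections which spread in the location variables at a summable cost.

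The paper is organized as follows. Section \ref{s2} recalls the BAEE and represents the risk of an arbitrary estimate. Section \ref{s3} proves that the Hardy inequality is necessary. Section \ref{s4} proves that it is sufficient and treats sets of uniform improvement. The sharp constants are found in Section \ref{s5}, and Section \ref{s6} concludes.

\section{BAEE and the Risk of an Arbitrary Estimate}\label{s2}
Take independent samples $X_i^1,\dots,X_i^n$, $n\ge2$, from the densities $\sigma^{-1}e^{-(x-\mu_i)/\sigma}$, $x>\mu_i$, where $i=1,\dots,k$. As in \cite{kdv}, assume $0<q<(n+1)/2$ and $q\neq1$. Put
\[
a=k(1-q),\qquad m=k(n-1),\qquad\beta=m+2a>0 .
\]
The joint Tsallis entropy is $(1-q^{-k}\sigma^a)/(q-1)$. We estimate $\sigma^a$ with risk $\mathcal R(\delta)=\E(\delta/\sigma^a-1)^2$. Ratios of such risks equal the ratios of the mean squared errors of the corresponding entropy estimates.

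Let $X=n(\min_jX_1^j,\dots,\min_jX_k^j)$ and $T=\beta^{-1}\sum_{i,j}(X_i^j-\min_lX_i^l)$. The pair $(X,T)$ is sufficient and the loss is convex, so it is enough to consider estimators $\delta(X,T)$. With $\theta=n\mu$,
\[
X=\theta+\sigma Z,\qquad T=\sigma V,
\]
where $Z$ has independent standard exponential coordinates and $\beta V$ is an independent gamma variable of shape $m$. The BAEE and its risk are \cite[Section 2]{kdv}
\[
\delta_0=c_0(\beta T)^a,\quad c_0=\frac{\Gamma(m+a)}{\Gamma(\beta)},\qquad
\mathcal R_0=1-\kappa,\quad\kappa=\frac{\Gamma(m+a)^2}{\Gamma(m)\Gamma(\beta)} .
\]
Let $\mathcal M$ be the class of all estimators whose risk nowhere exceeds $\mathcal R_0$.

Throughout, $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $k$ and $q$. We write $|\cdot|$ for the maximum norm of a point of $\R^k$, and for the Euclidean norm of a gradient or of $y\in\R^2$.

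With $\Psi$ the digamma function, define
\[
b=\Psi(m+2a)-\Psi(m+a),\qquad\Lambda=\kappa b^2,\qquad\gamma(v)=\frac1b\Bigl(1-\frac1{c_0(\beta v)^a}\Bigr).
\]
Let $\Pp_*$ be the law obtained by changing the shape of $\beta V$ from $m$ to $\beta$. Its density relative to the original law is $(\delta_0/\sigma^a)^2/\kappa$. Every estimator can be written as $\delta=\delta_0\{1-b\,\psi(X,T)\}$, and then $\mathcal R(\delta)=\Lambda\,\E_*(\gamma(V)-\psi)^2$. We call
\begin{equation}\label{gain}
\Delta_\delta(\theta,\sigma)=\frac{\mathcal R_0-\mathcal R(\delta)}{\Lambda}=2\,\E_*[\gamma(V)\psi(X,T)]-\E_*\psi(X,T)^2
\end{equation}
the \emph{gain} of $\delta$. As $n\to\infty$ we have $b\sim a/m$. Also $-\log\kappa$ is a second difference of $\log\Gamma$, so that $\mathcal R_0\sim a^2/m$. Hence
\begin{equation}\label{pri}
\PRI(\delta)=100\,\frac{\Lambda}{\mathcal R_0}\,\Delta_\delta,\qquad\frac{\mathcal R_0}{\Lambda}=\E_*\gamma^2\sim kn .
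\end{equation}
The first lemma is an integration by parts, with bounds uniform in $n$.

\begin{lemma}\label{parts}
There is a law $\Pp_\circ$, with density $\omega(V)$ relative to $\Pp_*$, such that the following hold.
\begin{enumerate}
\item If $\Xi(v)$ is a Lipschitz function of $\log v$, then $\E_*[\gamma(V)\Xi(V)]=\E_\circ[V\Xi'(V)]$.
\item $J=\E_*\omega^2$ satisfies $J\le C$, and $J\to1$ as $n\to\infty$.
\item Under both laws, each positive moment of $V$ and of $|\log V|$ is bounded in $n$, and $V^s\to1$ in $L^2$ for every $s>0$. Moreover $\E_*V^{-\alpha}\le C$ for some $\alpha=\alpha(k,q)\in(0,1/2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\gamma$ is increasing, because $b$ has the sign of $a$. Gamma integrals give $\E_*\gamma=0$ and $\E_*[\gamma\log V]=1$. So $K(v)=\E_*[\gamma(V)\one\{V>v\}]$ is nonnegative, and Fubini's theorem gives $\E_*[\gamma\,\Xi]=\int K(v)\Xi'(v)\,dv$. The choice $\Xi=\log$ shows that $K(v)/v$ is a probability density. Taking it as the density of $V$ under $\Pp_\circ$ proves (1).

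For (2), use the variable $s=\log(\beta v)$, which has $\Pp_*$-density $p(s)=e^{\beta s-e^s}/\Gamma(\beta)$. In this variable $\omega=K/p$ and $K'=-\gamma p$. Let $r=\min(1,\beta/2)$ and $\xi(s)=\beta-r-e^s$. Then
\[
\frac{K'^2}{p}-\Bigl(\frac{\xi K^2}{p}\Bigr)'=\frac{(K'-\xi K)^2+\{r(\beta-r)+(1-r)e^s\}K^2}{p}\ge r(\beta-r)\frac{K^2}p .
\]
The Cauchy--Schwarz inequality on each tail gives $K^2=o(p)$ at $-\infty$ and $K^2=o(e^{-s}p)$ at $+\infty$. The boundary terms therefore vanish on integration, and $1\le J\le\E_*\gamma^2/\{r(\beta-r)\}$. This bound is finite for every $n$ and tends to $1$ by \eqref{pri}.

Finally, $\E_*V^s=\Gamma(\beta+s)/\{\beta^s\Gamma(\beta)\}$ is finite for $s>-\beta$ and tends to $1$. This proves (3) under $\Pp_*$, with $\alpha$ smaller than the least value of $\beta$ over the permitted $n$. The statements under $\Pp_\circ$ follow from (2) and the Cauchy--Schwarz inequality.
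\end{proof}

Let $f$ be the density of $Z$, and put $N=3k+1$ and $F(z)=(1+|z|)^{-N}$. We shall use the following properties:
\begin{equation}\label{dens}
\begin{gathered}
f\le CF,\qquad\inf_{(0,M]^k}f>0\quad\text{for all }M>0,\\
f(z+s_2u)-f(z+s_1u)\ge-C\int_{s_1}^{s_2}F(z+su)\,ds\quad\text{for }u\in[0,1]^k,\ s_1<s_2 .
\end{gathered}
\end{equation}
For the last one, note that such a ray never leaves the positive orthant after entering it, and that inside the orthant the derivative of $f$ along the ray is at least $-kf$.

\section{A Hardy-type Bound on the Improvement}\label{s3}
In this section we bound the gain of every estimator in $\mathcal M$. Let $d\nu=d\theta\,d\sigma/\sigma$ on $\R^k\times(0,\infty)$. For a smooth function $h$ with compact support in this half-space, put $D_zh=\sigma(z\cdot\nabla_\theta h-\partial_\sigma h)$ and
\[
H(x,t)=h(x-tZ/V,\,t/V),\qquad\dot H(x,t)=V\partial_VH=(D_Zh)(x-tZ/V,\,t/V).
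\]

\begin{lemma}\label{bayes}
For $\delta\in\mathcal M$, with the convention $0/0=0$,
\[
\int\Delta_\delta h^2\,d\nu\le4\int\frac{(\E_*[\omega H\dot H])^2}{\E_*H^2}\,d\nu\le4\int\E_*[\omega^2\dot H^2]\,d\nu=4J\int\E(D_Zh)^2\,d\nu .
\]
\end{lemma}
\begin{proof}
Since $\delta\in\mathcal M$, we have $\E_*\psi^2\le4\E_*\gamma^2$ at every parameter point, which justifies Fubini's theorem. For fixed $(z,v)$, the map $(\theta,\sigma)\mapsto(\theta+\sigma z,\sigma v)$ preserves $\nu$. Hence \eqref{gain} gives
\[
\int\Delta_\delta h^2d\nu=\int\bigl\{2\psi(x,t)\,\E_*[\gamma H^2]-\psi(x,t)^2\,\E_*H^2\bigr\}\,d\nu(x,t).
\]
By Lemma \ref{parts}, $\E_*[\gamma H^2]=2\E_*[\omega H\dot H]$. Maximizing over the number $\psi(x,t)$ gives the first inequality. The second is the Cauchy--Schwarz inequality. The equality follows by undoing the change of variables and using the independence of $Z$ and $V$.
\end{proof}

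The letters $P,Q,R$ will denote dyadic cubes $Q=x_Q+(-\ell_Q,0]^k$, where $\ell_Q\in2^{\mathbb Z}$ and $x_Q\in\ell_Q\mathbb Z^k$. The volume of $Q$ is $|Q|$. The \emph{cells}
\[
W_Q=Q\times(\ell_Q/2,\ell_Q]
\]
partition the parameter space. A nonnegative sequence $g=(g_Q)$ is identified with the function equal to $g_Q$ on $W_Q$. Define
\begin{equation}\label{test}
\hat g_R=\frac1{|R|}\sum_{Q\subseteq R}g_Q|Q|,\qquad[g]=\sup_R\frac{\sum_{Q\subseteq R}\hat g_Q^{\,2}\,|Q|}{\sum_{Q\subseteq R}g_Q\,|Q|},
\end{equation}
with $[g]=\infty$ if some $\hat g_R$ is infinite. For a nonnegative sequence $\phi$, write $(I\phi)_Q=\sum_{R\supseteq Q}\phi_R$ and $\|\phi\|_2^2=\sum_R\phi_R^2|R|$. Let $\|g\|$ be the least constant such that
\begin{equation}\label{tree}
\sum_Qg_Q|Q|\,(I\phi)_Q^2\le\|g\|\,\|\phi\|_2^2\qquad\text{for all }\phi\ge0 .
\end{equation}
This quantity is monotone, homogeneous, subadditive and continuous along increasing sequences. Taking $\phi$ supported on one cube gives $g_R\le\hat g_R\le\|g\|$. The next lemma is essentially known \cite{ars,mv}; we include its short proof.

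\begin{lemma}\label{testing}
We have $[g]\le\|g\|\le4[g]$ and $\|\hat g^{\,2}\|\le\|g\|^2$.
\end{lemma}
\begin{proof}
By duality, $\|g\|$ is also the least constant in
\begin{equation}\label{dual}
\sum_R\frac1{|R|}\Bigl(\sum_{Q\subseteq R}u_Qg_Q|Q|\Bigr)^2\le\|g\|\sum_Qu_Q^2g_Q|Q|,\qquad u\ge0 .
\end{equation}
Taking for $u$ the indicator of the subcubes of a fixed cube gives $[g]\le\|g\|$. Next take $u=I\phi$. Since $u_Q\ge u_R$ for $Q\subseteq R$, inequalities \eqref{dual} and \eqref{tree} give $\sum_R\hat g_R^{\,2}|R|(I\phi)_R^2\le\|g\|^2\|\phi\|_2^2$.

For the remaining bound, give the index $Q$ the mass $g_Q|Q|$. Let $\langle u\rangle_R$ be the resulting average of $u$ over the subcubes of $R$, and let $u^\sharp_Q=\sup_{R\supseteq Q}\langle u\rangle_R$. The left side of \eqref{dual} is $\sum_R\hat g_R^{\,2}|R|\langle u\rangle_R^2$. Group any finite family of cubes with $\langle u\rangle_R>s$ under its maximal members. This shows that the sum of $\hat g_R^{\,2}|R|$ over the family is at most $[g]$ times the mass of $\{u^\sharp>s\}$. Integration against $2s\,ds$ and Doob's maximal inequality give $\|g\|\le4[g]$.
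\end{proof}

For a measurable function $g\ge0$, define its local averages by
\[
\bar g_Q=\frac1{|Q|}\int_{\widetilde W_Q}g\,d\nu,\qquad\widetilde W_Q=\{|\theta-x_Q|\le4\ell_Q,\ \ell_Q/4<\sigma\le\ell_Q\}\supset W_Q .
\]

\begin{lemma}\label{disc}
For every measurable $g\ge0$, $\|\bar g\|\le C\,\mathcal H(g)$.
\end{lemma}
\begin{proof}
Fix $0\le\chi\in C_c^\infty(\R^{k+2})$ equal to $1$ on $\{|\theta|\le5,\ |y|\le1\}$, and put $\chi_R=\chi((\theta-x_R)/\ell_R,\,y/\ell_R)$. For finitely supported $\phi\ge0$, let $u=\sum\phi_R\chi_R$. Then $u\ge(I\phi)_Q$ whenever $(\theta,|y|)\in\widetilde W_Q$. The sets $\widetilde W_Q$ have bounded overlap, so polar coordinates in $y$ give
\[
\sum_Q\bar g_Q|Q|(I\phi)_Q^2\le C\,\mathcal H(g)\int|\nabla u|^2 .
\]
If $\ell_{R'}=2^{-j}\ell_R$ with $j\ge0$, then $|\int\nabla\chi_R\cdot\nabla\chi_{R'}|\le C2^{-j}|R'|$, and the integral vanishes unless $|x_R-x_{R'}|\le C\ell_R$. Given $R$ and $j$, these cubes $R'$ have total volume at most $C|R|$. Given $R'$ and $j$, there are at most $C$ such cubes $R$. Using $2\phi_R\phi_{R'}\le\phi_R^2+\phi_{R'}^2$, we get $\int|\nabla u|^2\le C\|\phi\|_2^2$.
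\end{proof}

\begin{theorem}\label{nec}
Every $\delta\in\mathcal M$ satisfies $\mathcal H(\Delta_\delta)\le4J(2k+1)$ and $\|\bar\Delta_\delta\|\le C$.
\end{theorem}
\begin{proof}
We have $\E(D_Zh)^2\le(2k+1)\sigma^2|\nabla h|^2$. Suppose first that $u\in C_c^\infty(\R^{k+2})$ vanishes near $\{y=0\}$. Apply Lemma \ref{bayes} to $h(\theta,\sigma)=u(\theta,\sigma e)$ and integrate over unit vectors $e\in\R^2$. This gives \eqref{hardy} with the stated constant. For general $u$, multiply by $\zeta(\log|y|/\log\varepsilon)$, where $\zeta$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. As $\varepsilon\to0$ these cutoffs tend to $1$ for $y\ne0$, and their gradients tend to $0$ in $L^2(\R^2)$. Fatou's lemma gives the first claim, and Lemma \ref{disc} gives the second.
\end{proof}

\begin{Note}
A positive constant sequence has $\hat g=\infty$. So no estimator has gain bounded away from zero, and $\mathcal M$ is exactly the class of minimax estimators.
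\end{Note}

\section{An Estimate with Prescribed Improvement}\label{s4}
We now prove the converse of Theorem \ref{nec}. A correction aimed at one cell changes the risk on other cells, so we first show that \eqref{tree} is stable under such transfers. Put
\[
d(Q,P)=1+\frac{\ell_Q+|x_Q-x_P|}{\ell_P}.
\]

\begin{lemma}\label{move}
For every $\phi\ge0$ there is $\phi^*\ge0$ with $\|\phi^*\|_2\le C\|\phi\|_2$ and
\begin{equation}\label{peetre}
(I\phi)_P\le C\,d(Q,P)^k\,(I\phi^*)_Q\qquad\text{for all }P,Q .
\end{equation}
Also, for $x\in\R^k$, $\tau>0$ and $s\in\{\alpha,1/2\}$,
\begin{equation}\label{sum}
\sum_P\Bigl(\frac\tau{\ell_P}\Bigr)^{s}\Bigl(1+\frac{\tau+|x-x_P|}{\ell_P}\Bigr)^{-k-1}\le C .
\end{equation}
\end{lemma}
\begin{proof}
For $j\ge0$, let $\phi^{(j)}_R$ be the maximum of $\phi_{R'}$ over the cubes with $\ell_{R'}=2^{-j}\ell_R$ and $|x_{R'}-x_R|\le3\ell_R$. Each $R'$ occurs for at most $7^k$ cubes $R$, so $\|\phi^{(j)}\|_2^2\le7^k2^{jk}\|\phi\|_2^2$. Hence $\phi^*=\sum_j2^{-jk}\phi^{(j)}$ satisfies the norm bound.

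Given $P$ and $Q$, choose $j$ with $2^{j-1}<d(Q,P)\le2^j$. To each $R'\supseteq P$ assign the cube $R\supseteq Q$ of side $2^j\ell_{R'}\ge\ell_Q+|x_Q-x_P|$. This assignment is injective, and $|x_{R'}-x_R|\le\ell_{R'}+|x_P-x_Q|+\ell_R\le3\ell_R$. Thus $\phi_{R'}\le2^{jk}\phi^*_R$, and summation gives \eqref{peetre}.

In \eqref{sum}, the cubes of side $\ell$ contribute at most $C(\tau/\ell)^s(1+\tau/\ell)^{-1}$. The sum of these terms over $\ell\in2^{\mathbb Z}$ is bounded.
\end{proof}

By Lemma \ref{parts}(3) we can fix $B=B(k,q)\ge2$ with $\Pp_\circ(2/B\le V<B)\ge1/2$. Let $A(u)=\min\{\log^+(Bu),\,2\log B\}$, so that $uA'(u)=\one\{1/B<u<B\}$ almost everywhere. For $0<\eta\le1$ and a nonnegative sequence $w$, define
\begin{equation}\label{atom}
\psi_Q(x,t)=|Q|\,A(t/\ell_Q)\,\frac{\one\{x-x_Q\in[0,\eta\sqrt{\ell_Qt}\,]^k\}}{(\eta\sqrt{\ell_Qt}\,)^k},\qquad\psi_w=\sum_Qw_Q\psi_Q .
\end{equation}
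The correction $\psi_Q$ switches on when $t$ is of order $\ell_Q$, and this produces a gain on $W_Q$. For larger $t$ its mass stays constant while its width grows like $\sqrt{\ell_Qt}$. The next two lemmas show that this growth is slow enough to control the linear term of \eqref{gain} and fast enough to control the quadratic term.

\begin{lemma}\label{lin}
There are positive constants $c_1,C_1,C_2$, depending only on $k$ and $q$, such that on $W_P$
\[
\E_*[\gamma\psi_Q]\ge c_1\one\{P=Q\}-\eta\,e(Q,P),\qquad e(Q,P)=C_1(\ell_Q/\ell_P)^{k+1/2}d(Q,P)^{-N}.
\]
The sequence $(\mathcal Ew)_P=\sum_Qw_Q\,e(Q,P)$ satisfies $\|\mathcal Ew\|\le C_2\|w\|$.
\end{lemma}
\begin{proof}
Put $r=\ell_Q/\sigma$, $z=(x_Q-\theta)/\sigma$ and
\[
\Phi(s)=\int_{[0,1]^k}f(z+su)\,du=s^{-k}\int_{z+[0,s]^k}f .
\]
The second expression shows that $\Phi$ is locally Lipschitz on $(0,\infty)$, with $|s\Phi'(s)|\le k\sup f$. The first, with \eqref{dens}, gives $\Phi'(s)\ge-C(1+s)^NF(z)$. The conditional expectation of $\psi_Q(X,T)$ given $V=v$ is $r^kA(v/r)\Phi(\eta\sqrt{rv})$. By Lemma \ref{parts}, with $s=\eta\sqrt{rV}$,
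\[
\E_*[\gamma\psi_Q]=r^k\,\E_\circ\bigl[\one\{r/B<V<Br\}\,\Phi(s)\bigr]+\tfrac12r^k\,\E_\circ\bigl[A(V/r)\,s\,\Phi'(s)\bigr].
\]
The first term is always nonnegative. On $W_Q$ we have $1\le r<2$ and $z\in[0,2]^k$. On the event $2/B\le V<B$ the indicator then equals $1$ and $s\le\sqrt{2B}$. So by \eqref{dens} the first term is at least $c_1$ on $W_Q$, whatever the value of $\eta$.

The integrand of the second term vanishes unless $V>r/B$. In that case $s\le\sqrt B\,V$ and $1+r\le B(1+V)$. The second term is therefore at least
\[
-C\eta\,r^{k+1/2}(1+r)^{-N}F(z)\,\E_\circ(1+V)^{2N+1}\ge-C\eta\,r^{k+1/2}(1+r+|z|)^{-N}.
\]
On $W_P$ we have $r\le2\ell_Q/\ell_P$ and $d(Q,P)\le2(1+r+|z|)$, which proves the first claim. Since $N-2k=k+1$, Lemma \ref{move} gives
\[
\sum_P(\mathcal Ew)_P|P|(I\phi)_P^2\le C\sum_Qw_Q|Q|(I\phi^*)_Q^2\sum_P\Bigl(\frac{\ell_Q}{\ell_P}\Bigr)^{1/2}d(Q,P)^{-k-1}\le C\|w\|\,\|\phi\|_2^2 .\qedhere
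\]
\end{proof}

\begin{lemma}\label{quad}
The sequence $(\mathcal Sw)_P=\sup_{W_P}\E_*\psi_w^2$ satisfies $\|\mathcal Sw\|\le C\eta^{-k}\|w\|^2$.
\end{lemma}
\begin{proof}
We start from
\[
\psi_w^2\le2\sum_Qw_Q\psi_Q\sum_{\ell_{Q'}\le\ell_Q}w_{Q'}\psi_{Q'} .
\]
Fix $Q$ and $t>\ell_Q/B$; for other $t$, $\psi_Q$ vanishes. Let $R\supseteq Q$ be the cube with $\ell_R/2<\sqrt{B\ell_Qt}\le\ell_R$. Equivalently,
\begin{equation}\label{window}
\tau/4<Bt\le\tau,\qquad\text{where }\tau=\tau(Q,R)=\ell_R^2/\ell_Q\ge\ell_R .
\end{equation}
Then $\psi_Q(\cdot,t)\le C\eta^{-k}|Q|/|R|$, and its support lies in $\{|x-x_R|\le\ell_R\}$. On this set the density of $X$ is at most $C\sigma^{-k}(1+\tau/\sigma)^NF((x_R-\theta)/\sigma)$.

Write $R'\sim R$ if $\ell_{R'}=\ell_R$ and $|x_{R'}-x_R|\le\ell_R$. Suppose that $\ell_{Q'}\le\ell_Q$ and that the supports of $\psi_{Q'}(\cdot,t)$ and $\psi_Q(\cdot,t)$ meet. Then $|x_{Q'}-x_Q|\le\ell_R$, so $Q'$ lies in some $R'\sim R$. Since $\int\psi_{Q'}(x,t)\,dx\le C|Q'|$, it follows that
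\[
\E_*\Bigl[\psi_Q\sum_{\ell_{Q'}\le\ell_Q}w_{Q'}\psi_{Q'}\Bigm|T=t\Bigr]\le\frac{C|Q|}{\eta^k\sigma^k}\Bigl(1+\frac\tau\sigma\Bigr)^NF\Bigl(\frac{x_R-\theta}\sigma\Bigr)\sum_{R'\sim R}\hat w_{R'} .
\]
By Markov's inequality for $V^{-\alpha}$ and $V^{2N}$, the $\Pp_*$-probability that $T$ satisfies \eqref{window} is at most $C(\tau/\sigma)^\alpha(1+\tau/\sigma)^{-2N}$. Therefore
\[
(\mathcal Sw)_P|P|\le\frac C{\eta^k}\sum_Q\sum_{R\supseteq Q}\sum_{R'\sim R}w_Q|Q|\,\hat w_{R'}\Bigl(\frac\tau{\ell_P}\Bigr)^\alpha\Bigl(1+\frac{\tau+|x_R-x_P|}{\ell_P}\Bigr)^{-N}.
\]
The expression in the last bracket is at least $d(R,P)$ and at least $d(R',P)/2$. Put $u=I\phi^*$. By \eqref{peetre}, $(I\phi)_P^2\le Cd(R,P)^kd(R',P)^ku_Ru_{R'}$. We sum first over $P$, using \eqref{sum}, and then over $Q\subseteq R$. This gives
\[
\sum_P(\mathcal Sw)_P|P|(I\phi)_P^2\le\frac C{\eta^k}\sum_R\sum_{R'\sim R}|R|\,\hat w_Ru_R\,\hat w_{R'}u_{R'}\le\frac C{\eta^k}\sum_R\hat w_R^2|R|\,u_R^2 .
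\]
By Lemma \ref{testing}, the last sum is at most $\|w\|^2\|\phi^*\|_2^2\le C\|w\|^2\|\phi\|_2^2$.
\end{proof}

For a function $g\ge0$ on the parameter space, let
\[
\lambda(g)=\sup\{\lambda\ge0:\text{ some estimator }\delta\text{ has }\Delta_\delta\ge\lambda g\text{ at every }(\theta,\sigma)\}.
\]

\begin{theorem}\label{main}
Let $g\ge0$ be constant on each cell and not identically zero. Then, uniformly in $n$ and with $1/\infty=0$,
\[
\lambda(g)\asymp\frac1{\mathcal H(g)}\asymp\frac1{[g]} .
\]
In particular, the following statements are equivalent.
\begin{enumerate}
\item For some $\varepsilon>0$, there is an estimator with risk at most $\mathcal R_0-\varepsilon g$ everywhere.
\item The Hardy inequality \eqref{hardy} holds with a finite constant.
\item The testing constant $[g]$ in \eqref{test} is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{nec} gives $\mathcal H(g)\le C/\lambda(g)$. Since $\bar g\ge g\log2$, Lemma \ref{disc} gives $\|g\|\le C\mathcal H(g)$. By Lemma \ref{testing}, it remains to prove $\lambda(g)\ge c/\|g\|$.

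Fix $\eta=\min\{1,c_1/(4C_2)\}$, and let $C_3=C_3(k,q)$ be such that $\|\mathcal Sw\|\le C_3\|w\|^2$. By homogeneity it suffices to attain the gain $g$ when $\|g\|\le c_1^2/(2C_3)$. Define
\[
w^{(0)}=0,\qquad w^{(j+1)}=\frac1{2c_1}\bigl(g+2\eta\,\mathcal Ew^{(j)}+\mathcal Sw^{(j)}\bigr).
\]
Both $\mathcal E$ and $\mathcal S$ preserve order, so $w^{(j)}$ increases with $j$. If $\|w^{(j)}\|\le\|g\|/c_1$, then
\[
\|w^{(j+1)}\|\le\frac1{2c_1}\Bigl(\|g\|+\frac{\|g\|}2+\frac{\|g\|}2\Bigr)=\frac{\|g\|}{c_1}.
\]
Hence the limit $w$ has $\|w\|\le\|g\|/c_1$, and all its entries are finite. Monotone convergence gives $2c_1w=g+2\eta\,\mathcal Ew+\mathcal Sw$.

In particular $\E_*\psi_w^2<\infty$ at every parameter point. So $\psi_w$ is almost surely finite, and $\E_*[\gamma\psi_w]$ may be computed term by term. For $\delta=\delta_0(1-b\psi_w)$, equation \eqref{gain} and Lemma \ref{lin} now give
\[
\Delta_\delta\ge2c_1w_P-2\eta(\mathcal Ew)_P-(\mathcal Sw)_P=g_P\qquad\text{on each }W_P .\qedhere
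\]
\end{proof}

\begin{Note}
By monotonicity, $\lambda(g)\asymp1/\mathcal H(g)$ remains true, up to a factor $M$, for measurable $g$ with $\sup_{W_Q}g\le M\inf_{W_Q}g$ for all $Q$. Moreover, the theorem accounts for every minimax estimator. The local averages of its gain satisfy $[\bar\Delta_\delta]\le C$, and conversely every sequence with $[g]\le c$ is a pointwise lower bound for the gain of some estimator.
\end{Note}

\subsection{Sets of Uniform Improvement}
We next ask on which sets a minimax estimator can save a fixed percentage of the risk. No regularity of the set is needed.

\begin{corollary}\label{sets}
Let $\Omega$ be any nonempty set of parameter points, and let $g_Q=\one\{W_Q\cap\Omega\ne\emptyset\}$. There is $\delta\in\mathcal M$ with $\inf_\Omega\PRI(\delta)>0$ if and only if $[g]<\infty$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem \ref{main}. Conversely, suppose that $\delta\in\mathcal M$ and $\Delta_\delta\ge\lambda>0$ on $\Omega$. For $(\theta,\sigma)\in\Omega\cap W_Q$ and $0<\varepsilon\le1/4$, consider the points $(\theta',\sigma')$ with
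\begin{equation}\label{box}
\theta'-\theta\in[0,\varepsilon\sigma]^k,\qquad1-2\varepsilon\le\sigma'/\sigma\le1-\varepsilon .
\end{equation}
They form a subset of $\widetilde W_Q$ of $\nu$-measure at least $c\,\varepsilon^{k+1}|Q|$. The density of $(X,T)$ under $(\theta',\sigma')$ is at most $(1-2\varepsilon)^{-kn}e^{k\varepsilon}$ times its density under $(\theta,\sigma)$, and the risks obey the same inequality. For a small $\varepsilon$ independent of $Q$, we obtain $\Delta_\delta\ge\lambda/2$ on \eqref{box}. Thus $\bar\Delta_\delta$ dominates a positive multiple of $g$, and Theorem \ref{nec} gives $[g]\le\|g\|<\infty$.
\end{proof}

A set $E\subset\R^k$ is \emph{porous} if, for some $\varepsilon>0$, every ball of any radius $r$ contains a ball of radius $\varepsilon r$ disjoint from $E$. This property is the same for $\mu$ and for $\theta=n\mu$. For nonempty $E$ put
\[
g^E_Q=\one\{\dist(x_Q,E)\le2\ell_Q\},\qquad\mathcal C(E)=\sup_R\frac1{|R|}\sum_{Q\subseteq R}g^E_Q|Q| .
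\]

\begin{corollary}\label{porous}
A minimax estimator whose PRI is bounded away from zero over all $\theta\in E$ and $\sigma>0$ exists if and only if $E$ is porous. Moreover,
\begin{equation}\label{pack}
\sup_{\delta\in\mathcal M}\ \inf_{\dist(\theta,E)\le\sigma}\PRI(\delta)\asymp\frac1{n\,\mathcal C(E)^2}.
\end{equation}
\end{corollary}
\begin{proof}
Write $g=g^E$, and call $Q$ marked if $g_Q=1$. The parent of a marked cube is marked. So $\hat g$ vanishes on unmarked cubes, and $[g]\le\mathcal C(E)^2$. For the reverse bound we may assume $[g]<\infty$. Let $p_j\le1$ be the proportion of marked cubes among the subcubes of $R$ of side $2^{-j}\ell_R$. Then $\hat g_R=\sum_{j\ge0}p_j$, and by the Cauchy--Schwarz inequality
\[
\tfrac12\hat g_R^{\,2}\le\sum_j(j+1)p_j=\frac1{|R|}\sum_{Q\subseteq R}\hat g_Q\,g_Q|Q|\le[g]^{1/2}\,\hat g_R .
\]
Hence $[g]\asymp\mathcal C(E)^2$.

The region $\{\dist(\theta,E)\le\sigma\}$ is covered by the marked cells. For each marked $Q$, it meets $\widetilde W_Q$ in $\nu$-measure at least $c|Q|$. So \eqref{pack} follows from Theorems \ref{nec} and \ref{main} and from \eqref{pri}.

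We recall the familiar reason why $\mathcal C(E)<\infty$ is equivalent to porosity. The proportions $p_j$ are nonincreasing. If $E$ is porous, there is $j_0$ such that $p_{j_0}<1$ in every cube. Then $p_{ij_0}\le(1-2^{-kj_0})^i$, so $\mathcal C(E)<\infty$. If $\mathcal C(E)<j_0$, then $p_{j_0}<1$ in every cube, and an unmarked cube is disjoint from $E$.

Thus a porous set admits a uniform improvement. Conversely, if there is a uniform improvement on $\Omega=E\times(0,\infty)$, then Corollary \ref{sets} shows that $g'_Q=\one\{Q\cap E\ne\emptyset\}$ has $\sup_R\widehat{g'}_R\le4[g']<\infty$. The last argument, applied to $g'$, shows that $E$ is porous.
\end{proof}

For one population, a uniform improvement is therefore possible on the middle-thirds Cantor set, but not on the set $\{1,\frac12,\frac13,\dots\}$. The following example is a scale counterpart of the multiple shrinkage problem of George \cite{george}.

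\begin{example}
Let $M\ge2$ proper affine subspaces be given, such as guessed values of $\mu$ or hypotheses $\mu_i=\mu_j$. One minimax estimator has $\PRI\ge c/(n\log^2M)$ whenever $\mu$ is within $\sigma/n$ of any of them. This order cannot be increased in general.
\end{example}
\begin{Solution}
For the union $E$ of the subspaces, $p_j\le\min(1,CM2^{-j})$ in every cube, so $\mathcal C(E)\le C\log M$. For a cubic grid of $\lfloor M^{1/k}\rfloor^k$ points, some cube has $p_j=1$ for at least $c\log M$ values of $j$. Now apply \eqref{pack}.
\end{Solution}

\section{Asymptotic Comparisons}\label{s5}
In this section we find the exact effect of sample size and location on the best possible PRI. For $L\ge2$, put
\[
\rho(x,t)=\max\{1,\ L+\log(|x|/t)\},\qquad\rho_0=L+\log(1+|\theta|/\sigma).
\]

\begin{lemma}\label{log}
Let $\rho=\rho(X,T)$. Under both $\Pp_*$ and $\Pp_\circ$, each of $\rho_0/\rho$, $\rho_0^2/\rho^2$ and $\one\{\rho>1\}\rho_0^2/\rho^2$ differs from $1$ by at most $C/\rho_0$ in $L^2$.
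\end{lemma}
\begin{proof}
We may take $\sigma=1$. Then $\rho=\max(1,\rho_0+\xi)$, where $\xi=\log\{|\theta+Z|/(1+|\theta|)\}-\log V$. The ratio in braces is at most $1+|Z|$. If it is below $\varepsilon\le1/2$, then $1+|Z|\ge(1+|\theta|)/2$, so by \eqref{dens} this has probability at most $C\varepsilon^k$. Hence each moment of $|\xi|$ is bounded uniformly in $\theta$ and $n$. From $|\rho-\rho_0|\le|\xi|$, $\rho\ge1$ and $\rho_0\ge2$ we get
\[
\frac{\rho_0}\rho\le1+|\xi|,\qquad\Bigl|\frac{\rho_0}\rho-1\Bigr|\le\frac{|\xi|(1+|\xi|)}{\rho_0},\qquad\one\{\rho=1\}\le\frac{2|\xi|}{\rho_0},
\]
and the claims follow.
\end{proof}

We first fix a shape of improvement in the original parameters $(\mu,\sigma)$ and let the sample grow.

\begin{theorem}\label{large}
Let $g(\mu,\sigma)\ge0$ be continuous, with compact support in $\R^k\times(0,\infty)$, and suppose that
\[
G=\max_\mu\int_0^\infty g(\mu,\sigma)\,\frac{d\sigma}\sigma>0 .
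\]
Let $\lambda_n$ be the supremum of the $\lambda\ge0$ for which some estimator has $\PRI\ge100\,\lambda\,g$ at every $(\mu,\sigma)$. Then
\[
\lambda_n\sim\frac4{k\,G\,n\log n}\qquad(n\to\infty).
\]
\end{theorem}
\begin{proof}
Put $g_n(\theta,\sigma)=g(\theta/n,\sigma)$ and $G(\mu)=\int g(\mu,\sigma)\,d\sigma/\sigma$. By \eqref{pri}, we must show that $\lambda(g_n)\log n\to4/G$.

For the upper bound, take $\chi\in C_c^\infty(\R^k)$ with $\int\chi^2=1$, and $\zeta\in C_c^\infty(-\infty,1)$ with $\zeta(0)=1$. Let $h=n^{-k/2}\chi(\theta/n)\,\zeta(\log\sigma/\log n)$. Then $\int g_nh^2d\nu\to\int\chi(\mu)^2G(\mu)\,d\mu$, and
\[
D_Zh=n^{-k/2}\Bigl(\frac\sigma n\,\zeta\,Z\cdot\nabla\chi-\frac{\chi\,\zeta'}{\log n}\Bigr).
\]
On the support of $h$, $\sigma/n$ is bounded by a fixed negative power of $n$. Hence $\log n\int\E(D_Zh)^2d\nu\to\int\zeta'^2$. Lemma \ref{bayes} and $J\to1$ give
\[
\limsup_n\,\{\lambda(g_n)\log n\}\int\chi(\mu)^2G(\mu)\,d\mu\le4\int\zeta'^2 .
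\]
The infimum of $\int\zeta'^2$ is $1$, and the supremum of the integral on the left is $G$.

For the lower bound, fix $\varepsilon\in(0,1)$ and define
\[
\pi(\mu,\sigma)=\frac{g(\mu,\sigma)+\frac12\{G+\varepsilon-G(\mu)\}\min(\sigma,1/\sigma)}{G+\varepsilon},\qquad\Pi(\mu,t)=\int_0^t\pi(\mu,\sigma)\frac{d\sigma}\sigma\le1 .
\]
Uniformly in $\mu$, the function $\pi$ lies between two positive multiples of $\min(\sigma,1/\sigma)$, and $\Pi$ lies between two positive multiples of $\min(t,1)$. So $0\le t\,\partial_t\log\Pi\le M$ for some $M=M(g,\varepsilon)$. Take $L=2+\sqrt{\log n}$ and
\[
\psi(x,t)=(2-\varepsilon)\,\Pi(x/n,t)/\rho(x,t).
\]
With $\pi$ and $\Pi$ evaluated at $(X/n,T)$, equation \eqref{gain} and Lemma \ref{parts} give
\begin{equation}\label{three}
\frac{\Delta_\delta}{2-\varepsilon}\ge2\,\E_\circ\frac\pi\rho+2\,\E_\circ\frac{\Pi\,\one\{\rho>1\}}{\rho^2}-(2-\varepsilon)\,\E_*\frac\Pi{\rho^2}.
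\end{equation}
The variable $\Pi_0=\Pi(X/n,\sigma)$ has the same distribution under both laws, and $\Pi_0/\E\Pi_0$ is uniformly bounded. Also $|\Pi/\Pi_0-1|\le|V^M-1|$. By Lemmas \ref{parts}(3) and \ref{log}, each of the last two expectations in \eqref{three} equals $(1+o(1))\rho_0^{-2}\,\E\Pi_0$, uniformly over the whole parameter space. So for large $n$ we have $\Delta_\delta\ge2(2-\varepsilon)\E_\circ[\pi/\rho]\ge0$ everywhere.

Uniformly on the support of $g$, we have $\rho_0\le(1+o(1))\log n$, and $\pi(\mu+\sigma Z/n,\sigma V)/\pi(\mu,\sigma)\to1$ in $L^2(\Pp_\circ)$. Lemma \ref{log} now gives
\[
\Delta_\delta\ge\frac{2(2-\varepsilon)-o(1)}{(G+\varepsilon)\log n}\,g_n .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{example}
Let $\Omega$ consist of the points with $\mu$ in a fixed cube and $\sigma_1\le\sigma\le\sigma_2$, where $0<\sigma_1<\sigma_2$. Then
\[
\sup_{\delta\in\mathcal M}\inf_\Omega\PRI(\delta)\sim\frac{400}{k\,n\log n\,\log(\sigma_2/\sigma_1)} .
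\]
The right side depends neither on $q$ nor on the size or position of the cube.
\end{example}
\begin{Solution}
The indicator of $\Omega$ lies between continuous functions whose values of $G$ are arbitrarily close to $\log(\sigma_2/\sigma_1)$. Apply Theorem \ref{large} to them.
\end{Solution}

We now fix the sample size and let the location move away from the origin.

\begin{theorem}\label{tail}
Every $\delta\in\mathcal M$ satisfies
\[
\liminf_{|\mu|/\sigma\to\infty}\{\mathcal R_0-\mathcal R(\delta)\}\log^2(|\mu|/\sigma)\le\kappa\,\{\Psi(m+2a)-\Psi(m+a)\}^2 .
\]
For $L\ge L_0(k,q)$, the estimator $\delta_0\{1-b/\rho(X,T)\}$ has risk strictly below $\mathcal R_0$ everywhere, and for it the limit exists and equals the right side.
\end{theorem}
\begin{proof}
The right side is $\Lambda$, and $\mu$ may be replaced by $\theta$. For $\psi=1/\rho$, Lemmas \ref{parts} and \ref{log} give
\[
\Delta_\delta=2\,\E_\circ[\one\{\rho>1\}\rho^{-2}]-\E_*\rho^{-2},\qquad|\rho_0^2\Delta_\delta-1|\le C/\rho_0 .
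\]
This proves the second assertion.

For the first, suppose that $\liminf\Delta_\delta\log^2(|\theta|/\sigma)>\lambda>0$. Take $\chi\in C_c^\infty(\R^k\setminus\{0\})$ with $\int\chi^2=1$, and $\zeta\in C_c^\infty(0,\infty)$. Let $h=\chi(\theta)\zeta(M^{-1}\log(1/\sigma))$ with $M\to\infty$. Then
\[
\liminf_M\,M\int\Delta_\delta h^2d\nu\ge\lambda\int\zeta(s)^2s^{-2}\,ds .
\]
On the other hand, the substitution $t=e^{-Ms}$ in Lemma \ref{bayes} gives
\[
M\int\Delta_\delta h^2d\nu\le4\iint\frac{(\E_*[\omega H\,M\dot H])^2}{\E_*H^2}\,dx\,ds .
\]
At fixed $(x,s)$ we have $H\to\chi(x)\zeta(s)$ and $M\dot H\to\chi(x)\zeta'(s)$, and both are bounded by a fixed multiple of $1+|Z|$. The integrand is at most $\E_*[\omega^2M^2\dot H^2]$. This majorant tends pointwise to $J\chi^2\zeta'^2$, and its integral $JM\int\E(D_Zh)^2d\nu$ tends to $J\int\zeta'^2$. The integrand itself tends to $\chi^2\zeta'^2$ where $\chi\zeta\ne0$, because $\E_*\omega=1$, and also where $\chi\zeta'=0$, by the majorant. These two cases cover almost every $(x,s)$.

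The generalized dominated convergence theorem now yields $\lambda\int\zeta^2s^{-2}\le4\int\zeta'^2$. The constant $4$ in the classical one-dimensional Hardy inequality is optimal, so $\lambda\le1$.
\end{proof}

\begin{remark}
Shannon and R\'enyi entropy are affine in $\log\sigma$. To estimate $\log\sigma$ under squared error, take $\beta=m$ and let $\Pp_*$ be the original law. Put $b=\operatorname{Var}(\log V)=\Psi'(m)$, $\Lambda=b^2$ and $\gamma(v)=(\log v-\E\log V)/b$, and write $\delta=\log T-\E\log V-b\psi$. Then \eqref{gain}, \eqref{pri} and the proof of Lemma \ref{parts} are unchanged. All the results follow, with $\Lambda$ as the constant in Theorem \ref{tail}, attained by $\psi=1/\rho$.
\end{remark}

\begin{remark}
In Stein's problem, $X\sim N_k(\theta,\sigma^2I)$ is independent of $U\sim\sigma^2\chi^2_{2m}$, and $\sigma^{2a}$ is estimated under the loss $(\delta/\sigma^{2a}-1)^2$, where $a\ne0$ and $\beta=m+2a>0$. Put $T=\sqrt{U/(2\beta)}$. Section \ref{s2} applies with $\beta V^2$ in place of $\beta V$ and with $b$ halved. In the proof of Lemma \ref{parts} one then has $\omega=K/(2p)$ and $\E_*\gamma^2\sim4m$. The normal density satisfies \eqref{dens}, and the density ratio on \eqref{box} is at most $(1-2\varepsilon)^{-k-2m}e^{k\varepsilon}$. So Theorems \ref{nec} and \ref{main} and both corollaries hold, with constants depending only on $k$ and $a$ and with $m$ in place of $n$ in \eqref{pack}. Theorem \ref{tail} holds with the constant $\Lambda=\kappa b^2$.
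\end{remark}

\section{Concluding Remarks}\label{s6}
Up to constant factors and local averaging, the possible improvements on the BAEE of Tsallis entropy are described by the Hardy inequality \eqref{hardy} in dimension $k+2$. The description covers all estimators and is uniform in the sample size. It shows that the decay of the PRI observed in \cite{kdv} belongs to the problem and cannot be removed by a better minimax estimator. The best uniform PRI has order $1/n$ near a fixed porous set of locations, and order $1/(n\log n)$ on a fixed compact box of parameters. Far from the origin, on the other hand, the improvement need decay only like the inverse square of a logarithm.

The constants in Theorems \ref{large} and \ref{tail} are exact. Those in Theorem \ref{main} have not been optimized, and we have not tracked their dependence on $k$. We do not claim that the estimators constructed here are admissible. The proofs use the quadratic form of the loss, and the corresponding question for general bowl-shaped losses is left open.

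\end{document}
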